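\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\it Proof:\/}}{\hspace*{1em}\hfill$\Box$\vskip 0.1in}

\title{Voronoi games with two facility sets need not have\\
constant-factor approximate pure equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Voronoi game each of $k$ players occupies a vertex of a graph
and earns the vertices closest to it, ties being shared. It is known
that a pure Nash equilibrium may fail to exist. We show that it can
fail by an unbounded factor once some of the players are confined to a
subset of the vertices. For every $\alpha\ge 1$ we construct a game on a
connected unweighted graph with $k=2^{O(\alpha^6)}$ players, some
confined to one common set and the others free, such that in every pure
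profile some player can multiply his payoff by more than $\alpha$. If
every player may have his own facility set, the same bound holds on
graphs of diameter at most $20$, and for every fixed $\alpha$ it is
$\mathcal{NP}$-hard to distinguish games with an exact pure equilibrium
from games with no $\alpha$-approximate one. On graphs of diameter $D$
the factor $O(D\log k)$ can always be achieved. Hence for individual
facility sets and any constant bound $D\ge 20$ on the diameter, the best
possible factor is $(\log k)^{\Theta(1)}$. The case where all players
have the same facility set remains open.
\end{abstract}

\section{Introduction}

The Voronoi game is a basic model of competitive facility
location~\cite{Ahn}. Firms choose locations, and every customer goes to
a nearest firm. D\"urr and Thang~\cite{DT} studied the version in which
$k$ players simultaneously choose vertices of a graph. They showed that a
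pure Nash equilibrium need not exist and that deciding its existence is
$\mathcal{NP}$-complete. In their standard game all players choose from
the whole vertex set $V$, and in their generalized game all players choose
from one subset $U$. We allow the facility set to depend on the player.
This is the setting of Vetta's location games~\cite{Vetta}, and of
elections in which each party nominates one of its own
candidates~\cite{HLST,DEG}.

The absence of an exact equilibrium would matter little if there were
always a profile in which nobody can gain much. Call a pure profile an
\emph{$\alpha$-equilibrium} if no player can multiply his payoff by more
than $\alpha$ by moving. We ask three questions.
\begin{itemize}
\item Is there a constant $\alpha$ for which $\alpha$-equilibria always
  exist?
\item If not, how fast does $\alpha$ have to grow with the number of
  players?
\item Does the existence problem become easy when $\alpha$ is large?
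\end{itemize}

Earlier work makes a positive answer to the first question plausible.
On a line, Bhaskar and Pyne~\cite{BP} find profiles in which no player
can gain more than a fraction $1/(k+1)$ of the market. On a fixed market,
approximate or exact equilibria appear under suitable assumptions when
the number of players is large~\cite{Fournier,FHMT}. A constant factor is
achievable when customers minimize waiting time instead of
distance~\cite{KLS}. The closest question that we know of is due to Fish,
Gonczarowski and Hart~\cite{FGH}. They look for a menu of public goods in
which every offered good has enough users and no other good has a large
lobby. They prove a constant lower bound on the ratio between the two
thresholds and ask how this ratio grows. We are not aware of a published
superconstant lower bound for Voronoi games.

We answer the first question in the negative, already for a mixture of
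the two games of~\cite{DT}. When some players choose from $V$ and the
others from one set $U$, the factor can be $\Omega((\log k)^{1/6})$. With
individual facility sets the same bound holds on graphs of diameter at
most $20$ (Theorem~\ref{thm:main}). For graphs whose diameter is
polylogarithmic in $k$, which include both of our examples, this is the
right order up to the exponent: a potential argument gives an
$O(D\log k)$-equilibrium on every graph of diameter $D$
(Theorem~\ref{thm:upper}). Finally, with individual facility sets, the
existence of an $\alpha$-equilibrium is $\mathcal{NP}$-complete for every
fixed $\alpha$ (Theorem~\ref{thm:hard}).

The difficulty is that a move which improves a payoff by a large factor
captures many more customers than it abandons. One expects such moves to
die out. In our construction they do not, because abandoned customers
accumulate along a harmonic series. Certain players each cause a group of
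customers to be abandoned, and then compete for these groups. No short
cycle of players can serve each other's groups, so that, roughly, the
$i$-th group has only $i$ competitors. A player who moves can serve all
the groups at once, and he collects $1+\frac12+\frac13+\cdots$.

This requires digraphs of large girth in which every small set has a
common neighbor. Their existence was proved by Anbalagan et
al.~\cite{AHLNVW}, from a theorem of Haight~\cite{Haight}, in order to
bound the supports of well-supported equilibria in bimatrix games. We give
a direct construction because we need a bound on the size. We then
represent the vertices of the digraph by nearly disjoint groups of
customers, using the polynomial designs of Nisan and Wigderson~\cite{NW}.
This saves an exponential in the number of players.

Our results have two limitations. First, the graphs are far larger than
the number of players, and the lower bound is stated in terms of $k$
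only. Second, we do not decide whether a constant factor suffices when
all players have the same facility set. The reduction of~\cite{DT} that
removes the set $U$ does not help here. It treats a single set, and it adds
a large common term to all payoffs, which destroys their ratios.

\section{The game}

A \emph{Voronoi game with facility sets} is given as follows.
\begin{itemize}
\item There is a connected undirected graph $G(V,E)$ with $n$ vertices,
  and there are $k$ players, where $2\le k<n$. Neither vertices nor edges
  have weights, and $d$ denotes the distance in $G$.
\item Player $i$ has a nonempty \emph{facility set} $U_i\subseteq V$. A
  profile is a vector $f\in U_1\times\cdots\times U_k$. Several players
  may stand on the same vertex.
\item For $v\in V$ let $d(v,f)=\min_i d(v,f_i)$, and let $c(v,f)$ be the
  number of players who attain this minimum. Each of them receives
  $1/c(v,f)$ from $v$. The payoff $p_i(f)$ is the total that player $i$
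  receives.
\end{itemize}
Every payoff is at least $1/k$, since a player has a share of his own
vertex. For $\alpha\ge1$, the profile $f$ is an
\emph{$\alpha$-equilibrium} if
\[
  p_i(f_{-i},u)\le\alpha\,p_i(f)
  \qquad\text{for every player $i$ and every $u\in U_i$.}
\]
A $1$-equilibrium is a pure Nash equilibrium. All profiles in this paper
are pure. We write $[m]=\{1,\ldots,m\}$ and
$H_c=1+\frac12+\cdots+\frac1c$.

\section{Graphs of small diameter}

We start with the upper bound. It combines the social cost
$\sum_v d(v,f)$ with Rosenthal's potential~\cite{Rosenthal}. The result is
an approximate potential in the spirit of Chen and
Roughgarden~\cite{CR}.

\begin{theorem}\label{thm:upper}
Every Voronoi game with facility sets on a graph of diameter $D$ has a
$DH_k$-equilibrium. Moreover, every sequence of moves, each of which
multiplies the payoff of the mover by more than $2DH_k$, has length at
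most $2kn(D+1)H_k$.
\end{theorem}
\begin{proof}
For a placement $f$ of some nonempty set of players, define
\[
  \Phi(f)=\sum_{v\in V}\bigl(H_{c(v,f)}-H_k\,d(v,f)\bigr).
\]
Add player $i$ to $f_{-i}$, and consider a vertex $v$ with
$r=d(v,f_{-i})$ and $c=c(v,f_{-i})$. If $d(v,f_i)>r$, the term of $v$ does
not change and $i$ receives nothing from $v$. If $d(v,f_i)=r$, the term
grows by $1/(c+1)$, which is what $i$ receives. If $d(v,f_i)<r$, then $i$
receives $1$ and the term grows by $(r-d(v,f_i))H_k+1-H_c$, a number
between $1$ and $DH_k$. Hence
\[
  p_i(f)\le\Phi(f)-\Phi(f_{-i})\le DH_k\,p_i(f).
\]
So a move from payoff $p$ to payoff $p'$ increases $\Phi$ by at least
$p'-DH_k\,p$, and a profile maximizing $\Phi$ is a $DH_k$-equilibrium. If
$p'>2DH_k\,p$, the increase is at least $p'/2\ge 1/(2k)$. The second claim
follows because the values of $\Phi$ lie in an interval of length
$n(D+1)H_k$.
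\end{proof}

\section{Labels without short cycles}\label{sec:labels}

This section contains the combinatorial part of the lower bound. Fix an
integer $\alpha\ge1$ and set
\[
  t=1000\alpha^3,\qquad m=2^{3t},\qquad \ell=4t,\qquad K=3\ell m^{\ell}.
\]
Given a set $X$ of \emph{labels}, let $Y=[m]\times X^m$. For
$y=(j;x_1,\ldots,x_m)\in Y$ we call $j$ the \emph{owner} of $y$ and
$x_1,\ldots,x_m$ its \emph{entries}. A map $\lambda:Y\to X$ defines a
digraph on $X$, with an arc from $x$ to $\lambda(y)$ whenever $x$ is an
entry of $y$. We call it the \emph{label digraph}. A loop counts as a
directed cycle of length one.

\begin{lemma}\label{lem:labels}
There are a set $X$ with $|X|\le 2^K$ and a map $\lambda:Y\to X$ such that
the label digraph has no directed cycle of length at most $\ell$, and
elements of $Y$ with different owners have different labels.
\end{lemma}
\begin{proof}
Let $I$ be the set of pairs $(u,p)$, where $u=(u_p)_{p\in\mathbb Z_r}$ is a
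word over $[m]$ of some length $1\le r\le\ell$, and $p\in\mathbb Z_r$. A
label $x$ consists of a tag in $[m]$ and a bit $x[u,p]\in\mathbb F_2$ for
every $(u,p)\in I$. Since $|I|\le2\ell m^\ell$, we have $|X|\le 2^K$. For
$y=(j;x_1,\ldots,x_m)$, the label $\lambda(y)$ has tag $j$ and bits
\[
  \lambda(y)[u,p]=x_{u_p}[u,p-1]+\varepsilon_p ,
\]
where $\varepsilon_0=1$ and $\varepsilon_p=0$ for $p\ne0$.

Suppose that $(x^p)_{p\in\mathbb Z_r}$ is a directed cycle with
$r\le\ell$. For every $p$ there is $y^p\in Y$ with $\lambda(y^p)=x^p$ that
has $x^{p-1}$ as an entry, say in position $u_p$. For the word $u$ so
defined,
\[
  x^p[u,p]=x^{p-1}[u,p-1]+\varepsilon_p\qquad\text{for all }p\in\mathbb Z_r .
\]
Summing over $p$ gives $0=1$.
\end{proof}

We fix $X$ and $\lambda$ as in the lemma. For a digraph $J$ let
$\varphi(J)=\sum_x 1/(1+\deg^+_J(x))$, where $\deg^+_J$ is the out-degree.
We use the following theorem of Aharoni, Berger, Chudnovsky, Guo and
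Zerbib~\cite[Theorem~1.3]{ABCGZ}: \emph{a nonempty digraph $J$ without
loops or parallel arcs, in which all out-degrees are positive, has a
directed cycle of length at most $2\varphi(J)$.}

\begin{lemma}\label{lem:harmonic}
Let $J$ be a subgraph of the label digraph with vertex set $A$, possibly
empty. Then
\[
  \frac{m}{1+|A|}+\varphi(J)\ge t .
\]
\end{lemma}
\begin{proof}
As long as possible, delete a vertex $x$ that has at most
$\deg_J^+(x)/2$ out-neighbors left.

Suppose that all vertices get deleted. At least half of the out-neighbors
of the $i$-th deleted vertex were deleted before it, so its out-degree in
$J$ is at most $2(i-1)$. Hence
$\varphi(J)\ge\sum_{i=1}^{|A|}\frac1{2i}\ge\frac12\ln(1+|A|)$. Since
$\xi\ge\frac12\ln\xi$ for all $\xi>0$, the sum in the statement is at
least $\frac12\ln m\ge t$.

Otherwise a nonempty digraph $J'$ remains, in which
$\deg^+_{J'}(x)>\deg^+_J(x)/2$ for all $x$. Its out-degrees are positive and
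$\varphi(J')\le2\varphi(J)$. By the theorem above, it has a directed cycle
of length at most $4\varphi(J)$. Lemma~\ref{lem:labels} then gives
$\varphi(J)>\ell/4=t$.
\end{proof}

Let $q$ be a prime with $6m^2K\le q\le12m^2K$, and let $Z=\mathbb F_q^2$.
We represent the labels by nearly disjoint subsets of $Z$, as
in~\cite{NW}.

\begin{lemma}\label{lem:code}
There are sets $C(x)\subseteq Z$ of size $q$, one for every $x\in X$, such
that $|C(x)\cap C(x')|<K$ whenever $x\ne x'$.
\end{lemma}
\begin{proof}
Assign to the labels distinct polynomials over $\mathbb F_q$ of degree
less than $K$, and let $C(x)$ be the graph of the polynomial of $x$. Two
such polynomials agree at fewer than $K$ arguments.
\end{proof}

\section{Games without approximate equilibria}\label{sec:lower}

Let $B\ge1$ be an integer and $L=B+2$. We describe our graphs by
\emph{layouts}. A layout has \emph{sites}, \emph{towns} with positive
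rational weights, and \emph{links}. A link joins a site to a town and has
an integer length between $L$ and $L+B+1$. There is at most one link for
each pair, and every site has at least one link.

To obtain a graph, replace every link by a path of its length with new
inner vertices. Let $W$ be an integer that is at least the total number of
sites and inner vertices, and such that $\omega W$ is an integer for every
weight $\omega$. A town of weight $\omega$ becomes a star with $\omega W$
vertices, as in~\cite{DT}, and its links end at the center of the star.
The distance to a town means the distance to its center.

From now on we measure payoffs in units of $W$. A town then counts for its
weight, and \emph{all vertices outside the towns together count for at
most $1$}. If no player stands inside a town, all its vertices go to the
players nearest to its center.

Sites and towns alternate along any path, and $L+B+1<2L$. This has three
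consequences.
\begin{itemize}
\item Distinct towns are at distance at least $2L$.
\item The distance from a site to a town is the length of their link if
  they have one, and at least $3L$ otherwise.
\item If some site is linked to all towns, the graph is connected and its
  diameter is at most $4(L+B+1)=8B+12$.
\end{itemize}

\paragraph{The construction.}
Our layout has a parameter $M$, which is either $4m$ or $1$. Let
$B=1+\log_2M$, and let $S$ be the set of all functions $s:X\to[M]$. Each
$s\in S$ gives every label a \emph{rank}
\[
  \rho_s(x)=1+\lceil\log_2s(x)\rceil\in[B].
\]
Let $Z_0$ be a set of $mq$ new elements. The elements of $Z\cup Z_0$ are
called \emph{points}. With $w=15\alpha^2$, the towns are
\begin{itemize}
\item a town $a_z$ of weight $w$ for every $z\in Z$,
\item a town $b_{z,s}$ of weight $1/|S|$ for every $z\in Z\cup Z_0$ and
  $s\in S$,
\item a town $a_o$ of weight $2mqw$.
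\end{itemize}
The \emph{towns of a point $z$} are the towns $b_{z,s}$, whose weights add
up to $1$, together with $a_z$ if $z\in Z$. The sites are a \emph{local
site} $h_z$ for every $z\in Z$, a \emph{central site} $y$ for every
$y\in Y$, and a \emph{depot} $o$. The depot and the town $a_o$ are needed
only in Section~\ref{sec:hard}. The links are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
site & town & length\\
\hline
$h_z$ & $b_{z,s}$ for every $s$ & $L$\\
$h_z$ & $a_z$ & $L+B$\\
$y\in Y$ & $a_z$ with $z\in C(\lambda(y))$ & $L$\\
$y\in Y$ & $b_{z,s}$ with $z\in Z_0$, or $z\in C(x)$ for an entry $x$ of $y$
  & $L+\rho_s(\lambda(y))$\\
$o$ & $a_o$ & $L$\\
$y\in Y$ or $o$ & every town not listed above for this site & $L+B+1$\\
\hline
\end{tabular}
\end{center}
Thus $h_z$ is linked only to the towns of $z$, while the central sites and
the depot are linked to all towns.

There are $3\alpha q^2$ \emph{local players}, all with the facility set
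$U=\{h_z:z\in Z\}$, and there are $m$ \emph{central players}, numbered
$1,\ldots,m$. We consider two games.
\begin{itemize}
\item In $\Gamma_\alpha$ we take $M=4m$, and every central player has the
  facility set $V$.
\item In $\Gamma'_\alpha$ we take $M=1$, and the facility set of central
  player $j$ consists of the depot and the central sites with owner $j$.
\end{itemize}
The analysis below applies to both. Its plan is that a central player on
$y$ takes the towns $a_z$ with $z\in C(\lambda(y))$, which forces the
local players to leave these sites $h_z$. Their towns $b_{z,s}$ form the
abandoned groups of the introduction.

\paragraph{Positions of the central players.}
Fix a profile. In $\Gamma_\alpha$ a central player need not stand on a
site, so we introduce some vocabulary. If a central player stands on a site
$\sigma$, or on an inner vertex of a link of $\sigma$, then $\sigma$ is his
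\emph{base}. His \emph{offset} is his distance from $\sigma$ along the link,
and is $0$ if he stands on $\sigma$. If his base is $y\in Y$, his
\emph{label} is $\lambda(y)$, and he is \emph{close} if moreover his offset
is less than $B$. Let $A$ be the set of labels of close players, so that
$|A|\le m$.

A point $z$ is \emph{spoiled} if some central player stands on $h_z$, in a
town of $z$, or on an inner vertex of a link to a town of $z$. Each central
player spoils at most one point. A point $z\in Z$ is \emph{quiet} if it is
not spoiled and $z\notin C(x)$ for every label $x$ of a central player,
close or not. At most $m(q+1)\le q^2/2$ points of $Z$ are not quiet. These
notions depend only on the positions of the central players.

\begin{lemma}\label{lem:near}
Let $\tau$ be a town of a point $z$ that is not spoiled. A player at
distance at most $L+B$ from $\tau$ is either a local player on $h_z$, or a
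central player with a base $y\in Y$. In the second case his distance from
$\tau$ is his offset plus the length of the link from $y$ to $\tau$.
\end{lemma}
\begin{proof}
For local players this holds because no local site other than $h_z$ is
linked to $\tau$. A central player stands neither in $\tau$ nor on an inner
vertex of a link to $\tau$. A shortest path from him to $\tau$ has length
less than $2L$, so it meets no other town. Hence he has a base, and the
path goes to this base and then along its link to $\tau$. The base is not
$h_z$, since $z$ is not spoiled. It is not the depot, whose link to $\tau$
has length $L+B+1$. So it lies in $Y$.
\end{proof}

The next lemma shows that the local players have little freedom, despite
the slack $\alpha$.

\begin{lemma}\label{lem:local}
In every $\alpha$-equilibrium of $\Gamma_\alpha$ or $\Gamma'_\alpha$ the
following statements hold.
\begin{enumerate}
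\item[(i)] For every quiet point $z$, the site $h_z$ is occupied.
\item[(ii)] Some central player has payoff at most $4qw$.
\item[(iii)] If $x\in A$ and $z\in C(x)$ is not spoiled, then $h_z$ is
  empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be quiet. By Lemma~\ref{lem:near}, every central player is at
distance more than $L+B$ from $a_z$ and more than $L$ from each $b_{z,s}$.
So if there are players on $h_z$, they share all the towns of $z$ among
themselves.

(i) Since $q\ge6m$ and $w\ge15$, the sum of all payoffs is at most
\[
  q^2(w+1)+mq+2mqw+1\le2q^2w .
\]
Hence some local player has payoff at most $2w/(3\alpha)$. If $h_z$ were
empty for a quiet point $z$, he could move there and earn at least $w$.
This is more than $\alpha$ times his payoff.

(ii) By (i), the central players get nothing from the towns of quiet
points. Their payoffs therefore add up to at most
\[
  m(q+1)(w+1)+mq+2mqw+1\le4mqw .
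\]

(iii) There are at least $q^2/2$ quiet points, so the site of one of them
holds at most $6\alpha$ players. By standing there, any local player can
earn at least $w/(6\alpha+1)\ge15\alpha/7>2\alpha$. Hence every local
player has payoff more than $2$.

Now consider a close player with label $x$. His distance from $a_z$ is at
most $L+B-1$, which is less than the distance from $h_z$ to $a_z$. His
distance from any town is at most $(B-1)+(L+B+1)<3L$, so he is also nearer
than $h_z$ to every town that is not a town of $z$. A local player on $h_z$
could thus earn only from the towns $b_{z,s}$ and from vertices outside
the towns. This gives at most $2$, so there is no local player on $h_z$.
There is no central player on $h_z$ either, since $z$ is not spoiled.
\end{proof}

\begin{lemma}\label{lem:move}
In every $\alpha$-equilibrium of $\Gamma_\alpha$ or $\Gamma'_\alpha$, every
central player has a move that gives him payoff at least $qt/16$.
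\end{lemma}
\begin{proof}
Let central player $j$ move to a site $y^*\in Y$ that has owner $j$ and
has every label of $A$ among its entries. Put $x^*=\lambda(y^*)$. The label
digraph has no loop, so $x^*\notin A$. Below, the set $A$ and the words
close and spoiled refer to the profile before the move.

Let $z$ be a point and $N\subseteq A$. We say that $z$ is \emph{contested
only by $N$} if
\begin{itemize}
\item $z$ is not spoiled,
\item $z\in Z_0$ or $z\in C(x)$ for some $x\in A$, and
\item for every $s$, every player other than $j$ at distance at most $L+B$
  from $b_{z,s}$ is close and has his label in $N$.
\end{itemize}
We claim that in this case player $j$ earns at least $1/(8(1+|N|))$ from
the towns $b_{z,s}$, $s\in S$.

His distance from $b_{z,s}$ is $L+\rho_s(x^*)\le L+B$. By
Lemma~\ref{lem:near}, a player with label $x'$ is at distance at least
$L+\rho_s(x')$ from this town. In $\Gamma'_\alpha$ all ranks equal $1$, and
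different close players have different labels. So nobody is nearer than
$j$, he ties with at most $|N|$ players, and the claim holds. In
$\Gamma_\alpha$ we have $M\ge2(1+|N|)$, so there is an integer $i\ge0$ such
that $\theta=2^i/M$ satisfies
\[
  \frac1{4(1+|N|)}<\theta\le\frac1{2(1+|N|)} .
\]
If $s(x^*)\le2^i$ and $s(x')>2^i$ for all $x'\in N$, then
$\rho_s(x^*)<\rho_s(x')$ for all $x'\in N$, and $j$ takes the whole town
$b_{z,s}$. Since $x^*\notin N$, the fraction of such functions $s$ is
$\theta(1-\theta)^{|N|}\ge\theta/2$. This proves the claim.

We apply the claim to two kinds of points. First, at least
$mq-m\ge mq/2$ points of $Z_0$ are not spoiled. They have no local site,
and every link from a central site to a town $b_{z,s}$ has length at least
$L+1$. So by Lemma~\ref{lem:near} each of them is contested only by $A$.

Second, let $J$ be the subgraph of the label digraph induced by $A$, and
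let $R$ consist of $A$ and of all entries of the bases of close players.
Then $|R|\le m+m^2$. For $x\in A$, call a point $z\in C(x)$ \emph{private
to $x$} if it is not spoiled and lies in no $C(x')$ with
$x'\in R\setminus\{x\}$. No point is private to two labels. By
Lemma~\ref{lem:code}, the number of points private to $x$ is at least
\[
  q-m-(m+m^2)K\ge q-3m^2K\ge q/2 .
\]
Let $z$ be private to $x$, and consider a player other than $j$ at distance
at most $L+B$ from some $b_{z,s}$. The site $h_z$ is empty by
Lemma~\ref{lem:local}(iii). So by Lemma~\ref{lem:near} this player is
close, and $z\in C(x')$ for some entry $x'$ of his base. Since $z$ is
private, $x'=x$. His label is therefore an out-neighbor of $x$ in $J$. Thus
$z$ is contested only by the set of out-neighbors of $x$ in $J$.

Adding up and using Lemma~\ref{lem:harmonic}, player $j$ earns at least
\[
  \frac{mq}2\cdot\frac1{8(1+|A|)}
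  +\sum_{x\in A}\frac q2\cdot\frac1{8(1+\deg^+_J(x))}
  =\frac q{16}\left(\frac m{1+|A|}+\varphi(J)\right)\ge\frac{qt}{16}.
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha\ge1$ there are Voronoi games of each of the following two
kinds, on connected unweighted graphs and with $k=2^{O(\alpha^6)}$
players, that have no $\alpha$-equilibrium.
\begin{enumerate}
\item[(a)] Every facility set is either $V$ or one fixed set $U$, and the
  diameter is $O(\sqrt{\log k})$.
\item[(b)] The facility sets depend on the player, and the diameter is at
  most $20$.
\end{enumerate}
In both classes, a factor that can be guaranteed for all games with at
most $k$ players must be $\Omega((\log k)^{1/6})$.
\end{theorem}
\begin{proof}
We may round $\alpha$ up to an integer. Suppose that $\Gamma_\alpha$ or
$\Gamma'_\alpha$ has an $\alpha$-equilibrium. By
Lemma~\ref{lem:local}(ii), some central player has payoff at most
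$4qw=60\alpha^2q$. By Lemma~\ref{lem:move}, he can obtain
$qt/16=62.5\,\alpha^3q$. This is more than $\alpha$ times his payoff, a
contradiction.

Both games have $k=m+3\alpha q^2$ players, so
$\log k=\Theta(\ell\log m)=\Theta(\alpha^6)$. The towns $a_z$ alone have
more than $k$ vertices, so $k<n$. The diameter is at most $8B+12$. In
$\Gamma_\alpha$ we have $B=3t+3=O(\sqrt{\log k})$, and in $\Gamma'_\alpha$ we
have $B=1$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this places the best factor for
individual facility sets on graphs of diameter at most $20$ between
$\Omega((\log k)^{1/6})$ and $O(\log k)$.

\section{Existence of an approximate equilibrium is $\mathcal{NP}$-hard}
\label{sec:hard}

A game without equilibria can often be turned into a hardness proof. This
is done for exact equilibria of Voronoi games in~\cite{DT}, and for
approximate equilibria of weighted congestion games in~\cite{CGGPW}. In our
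case the towns of $Z_0$ serve as a switch. When an outside player takes
them, the game $\Gamma'_\alpha$ acquires an exact equilibrium.

\begin{theorem}\label{thm:hard}
Fix $\alpha\ge1$. For Voronoi games with individual facility sets on graphs
of diameter at most $20$, it is $\mathcal{NP}$-hard to distinguish games
that have a pure Nash equilibrium from games that have no
$\alpha$-equilibrium. In particular, for every fixed rational
$\alpha\ge1$, deciding whether such a game has an $\alpha$-equilibrium is
$\mathcal{NP}$-complete.
\end{theorem}
\begin{proof}
Membership in $\mathcal{NP}$ holds because a profile admits at most $kn$
moves, and all of them can be checked. For hardness we may assume that
$\alpha$ is an integer. We reduce from \textsc{Exact Cover by
3-Sets}~\cite{GJ}. Given a set of $3r$ elements and a nonempty family of
distinct triples, the question is whether $r$ of the triples cover all the
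elements.

For every element take a copy of the layout of $\Gamma'_\alpha$, with its
own local and central players. Here $B=1$ and $L=3$. For every triple $T$
add a site $g_T$, with links of length $3$ to the towns of $Z_0$ in the
three copies that belong to the elements of $T$. Add $r$ players, the
\emph{selectors}, whose facility set consists of all the sites $g_T$.
Finally add a site that is in no facility set and has a link of length $5$
to every town. We turn this layout into a graph as in
Section~\ref{sec:lower}, with $W$ equal to its number of sites and inner
vertices. The diameter is at most $20$. Since $\alpha$ is fixed, each copy
of the layout has constant size, and the graph has polynomial size.

Suppose that there is an exact cover. Put the selectors on its triples. In
every copy, put $3\alpha$ local players on each local site and all central
players on the depot. From the towns, a local player then earns
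$(w+1)/(3\alpha)$, a central player earns $2qw$, and a selector earns
$3mq$. We show that every move lowers the mover's income from towns by more
than $1$. As the other vertices count for at most $1$, the profile is then
a Nash equilibrium.
\begin{itemize}
\item A local player who moves earns $(w+1)/(3\alpha+1)$ from towns. He
  loses $(w+1)/(3\alpha(3\alpha+1))>1$.
\item A central player who moves to $y\in Y$ takes the $q$ towns $a_z$ with
  $z\in C(\lambda(y))$. Every other town has a strictly nearer player. He
  loses $qw$.
\item A selector who moves from $g_T$ to $g_{T'}$ earns $mq$ for each
  element of $T\cap T'$ and $mq/2$ for each element of $T'\setminus T$. The
  towns that he leaves go to the players on the depots. Since
  $|T\cap T'|\le2$, he loses at least $mq/2$.
\end{itemize}

Now suppose that there is no exact cover, and take any profile. Some
element lies in none of the triples chosen by the selectors. Consider its
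copy. In every copy, every town is within distance $5$ of each central
player of that copy, wherever he stands. The players of our copy are at
distance at least $9$ from the towns of other copies, and all other
players are at distance at least $9$ from the towns of our copy. This
remains true after any move by a player of our copy. So these players earn
from towns exactly what they would earn in $\Gamma'_\alpha$. About the other
vertices, the proofs of Lemmas~\ref{lem:local} and~\ref{lem:move} use only
that they count for at most $1$ in total, and this still holds. The proof
of Theorem~\ref{thm:main} therefore shows that some player of our copy can
multiply his payoff by more than $\alpha$.
\end{proof}

By contrast, Theorem~\ref{thm:upper} finds an $O(\log k)$-equilibrium on
these graphs in polynomial time.

\begin{thebibliography}{99}

\bibitem{ABCGZ}
R.~Aharoni, E.~Berger, M.~Chudnovsky, H.~Guo, and S.~Zerbib.
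Non-uniform degrees and rainbow versions of the Caccetta--H\"aggkvist
conjecture. \emph{SIAM Journal on Discrete Mathematics}, 37, 2023.
Theorem numbers refer to arXiv:2110.11183.

\bibitem{Ahn}
H.-K. Ahn, S.-W. Cheng, O.~Cheong, M.~Golin, and R.~van Oostrum.
Competitive facility location: the Voronoi game.
\emph{Theoretical Computer Science}, 310:457--467, 2004.

\bibitem{AHLNVW}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu.
Large supports are required for well-supported Nash equilibria.
arXiv:1504.03602, 2015.

\bibitem{BP}
U.~Bhaskar and S.~Pyne.
Nearly tight bounds on approximate equilibria in spatial competition on
the line. arXiv:2405.04696, 2024.

\bibitem{CR}
H.-L. Chen and T.~Roughgarden.
Network design with weighted players.
\emph{Theory of Computing Systems}, 45:302--324, 2009.

\bibitem{CGGPW}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, D.~Po\c{c}as, and
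C.~Waldmann.
Existence and complexity of approximate equilibria in weighted congestion
games. arXiv:2002.07466, 2020.

\bibitem{DEG}
A.~Deligkas, E.~Eiben, and T.-L. Goldsmith.
Parameterized complexity of Hotelling--Downs with party nominees.
In \emph{Proc.\ IJCAI}, 2022.

\bibitem{DT}
C.~D\"urr and Nguyen Kim Thang.
Nash equilibria in Voronoi games on graphs.
In \emph{Proc.\ ESA}, 2007. arXiv:cs/0702054.

\bibitem{FGH}
S.~Fish, Y.~A. Gonczarowski, and S.~Hart.
Stable menus of public goods: a matching problem.
arXiv:2402.11370, 2024.

\bibitem{Fournier}
G.~Fournier.
General distribution of consumers in pure Hotelling games.
arXiv:1602.04851, 2016.

\bibitem{FHMT}
R.~Frongillo, M.~Hsu, M.~Monroe, and A.~Thilagar.
Equilibria in large position-optimization games.
arXiv:2602.15225, 2026.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Haight}
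J.~Haight.
Difference covers which have small $k$-sums for any $k$.
\emph{Mathematika}, 20:109--118, 1973.

\bibitem{HLST}
P.~Harrenstein, G.~Lisowski, R.~Sridharan, and P.~Turrini.
A Hotelling--Downs framework for party nominees.
In \emph{Proc.\ AAMAS}, 2021.

\bibitem{KLS}
S.~Krogmann, P.~Lenzner, and A.~Skopalik.
Strategic facility location with clients that minimize total waiting time.
arXiv:2211.14016, 2022.

\bibitem{NW}
N.~Nisan and A.~Wigderson.
Hardness vs randomness.
\emph{Journal of Computer and System Sciences}, 49:149--167, 1994.

\bibitem{Rosenthal}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2:65--67, 1973.

\bibitem{Vetta}
A.~Vetta.
Nash equilibria in competitive societies, with applications to facility
location, traffic routing and auctions.
In \emph{Proc.\ FOCS}, 2002.

\end{thebibliography}

\end{document}
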